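# On a Sharp Variation Condition for Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that, for reversible kernels depending regularly on a parameter, the validity of an adaptive MCMC algorithm follows from the path of the parameter alone. If the parameter stays in a compact set, and its $p$-variation between iterations $n$ and $2n$ tends to zero for some $p<2$, then Containment holds and the algorithm is ergodic. No drift condition, convergence rate or tail condition is assumed. If the parameter also converges, the central limit theorem holds for every function of finite asymptotic variance. The exponent is sharp: we construct a non-ergodic algorithm whose parameter has finite total $2$-variation. The results are applied to Adaptive Metropolis with step sizes $n^{-\kappa}$, $\kappa>1/2$, and to Adaptive Metropolis-within-Gibbs.

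## 1 Introduction

An adaptive MCMC algorithm tunes its transition kernel using its own output. Roberts and Rosenthal [18] proved that it is ergodic under two conditions. Diminishing Adaptation concerns the tuning, which the user can observe and control. Containment concerns the convergence of the kernels from the states actually visited, and is much harder to check.

Containment and the accompanying limit theorems are usually derived from drift conditions [1, 3, 4, 6, 7, 12, 19], simultaneous uniform ergodicity [16] or simultaneous contraction [14]. Other results confine adaptation to a compact part of the state space [9], or assume that the chain is tight [8]. A fixed reversible chain needs none of this. Once it is ergodic it obeys the strong law, and it obeys the central limit theorem whenever the asymptotic variance is finite [15].

Bai, Roberts and Rosenthal (BRR) [4] showed that Diminishing Adaptation is insufficient, and looked for a strengthening that suffices by itself. Their Summable Adaptive Condition is one, but it forces adaptation to stop after finitely many iterations. Convergence of the parameter is not enough, by an example of Łatuszyński, Roberts and Rosenthal [17]. How much continuing adaptation is safe, however slowly the kernels converge?

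We answer this on the scale of $p$-variation: the critical exponent is $p=2$. Below it, the adaptive algorithm inherits the limit theory of a fixed reversible chain. At $p=2$ even ergodicity can fail. For stochastic approximation with step sizes $n^{-\kappa}$, the range $p<2$ corresponds to the Robbins–Monro range $\kappa>1/2$. The proof replaces the drift function by an energy, which the Markov steps dissipate and which adaptation cannot increase.

Section 2 gives the assumptions, and Section 3 two counter examples. The main result, Theorem 4.1, is proved in Section 4. Sections 5 and 6 treat Metropolis and Metropolis-within-Gibbs algorithms.

## 2 Preliminaries

Let $\pi$ be a probability distribution on a countably generated space $(\mathcal X,\mathcal F)$. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels indexed by an open convex set $\mathcal Y\subseteq\mathbb R^k$. An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal G_n)$, with
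$$\mathbf P[X_{n+1}\in B\mid\mathcal G_n]=P_{\Gamma_n}(X_n,B).$$
It is *ergodic* if $\|\mathcal L(X_n)-\pi\|_{TV}\to0$. *Containment* means that, for each $\epsilon>0$, the times $\inf\{j\ge1:\|P^j_{\Gamma_n}(X_n,\cdot)-\pi\|_{TV}\le\epsilon\}$ are bounded in probability.

For $p\ge1$, the $p$-variation of the parameter is
$$V_p(n,m)=\sup\Big\{\Big(\sum_{i=1}^r|\Gamma_{n_i}-\Gamma_{n_{i-1}}|^p\Big)^{1/p}:\ r\ge1,\ n\le n_0\le\dots\le n_r\le m\Big\}.$$

**Definition 2.1** (Diminishing and Summable Variation). *The parameter has Diminishing Variation of order $p$ if $V_p(n,2n)\to0$, and Summable Variation of order $p$ if $V_p(0,\infty)<\infty$.*

Both conditions weaken as $p$ increases. The second implies $V_p(n,\infty)\to0$, since $V_p(0,n)^p+V_p(n,\infty)^p\le V_p(0,\infty)^p$. The first does not require $\Gamma_n$ to converge.

We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\mathcal E_\gamma(f)=\langle f,(I-P_\gamma)f\rangle$ for the Dirichlet form. Under $\mathbf E_\gamma$, the process $(X_n)$ is the stationary chain with kernel $P_\gamma$.

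**Assumption 2.1** (Reversibility). *Each $P_\gamma$ is $\pi$-reversible, and $\|P_\gamma^n(x,\cdot)-\pi\|_{TV}\to0$ for all $x$. Also $\sup_x\|P_{\gamma'}(x,\cdot)-P_\gamma(x,\cdot)\|_{TV}\to0$ as $\gamma'\to\gamma$.*

**Assumption 2.2** (Regularity in the Parameter). *For $f\in L^2(\pi)$, the map $\gamma\mapsto\mathcal E_\gamma(f)$ is smooth. For each compact $K\subset\mathcal Y$ there are $M<\infty$ and $\eta\in(0,1]$ such that, for all $\gamma\in K$, all $f$ and all multi-indices $\alpha$,*
$$|\partial_\gamma^\alpha\mathcal E_\gamma(f)|\le\alpha!\,M^{|\alpha|}\mathcal E_\gamma(f),\qquad \mathcal E_\gamma(f)\le(2-\eta)\|f\|^2. \tag{1}$$

This places no restriction on the rate of convergence. For instance, it holds for random-walk Metropolis with Student proposals and any target density (Proposition 5.1).

**Assumption 2.3** (Nonsingularity). *The mass of the part of $\mathcal L(X_n)$ singular to $\pi$ tends to zero.*

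This holds if $\mathcal L(X_0)\ll\pi$. Indeed, if $\pi(B)=0$, then for $\pi$-almost every $x$ we have $P_\gamma(x,B)=0$ for all rational $\gamma$, and hence for all $\gamma$. It also holds for a Metropolis algorithm with proposal densities, provided some proposal is eventually accepted.

By (1) and Gronwall's inequality, on each compact convex $K\subset\mathcal Y$,
$$\mathcal E_\gamma(f)\le C\,\mathcal E_{\gamma'}(f),\qquad\gamma,\gamma'\in K. \tag{2}$$
Also $1-|x|\ge\eta(1-x)/2$ on the spectrum of $P_\gamma$.

For $f\in L^2(\pi)$, let $\mu$ be the spectral measure of $f-\pi(f)$ for $P_\gamma$. The *asymptotic variance* is $\sigma_\gamma^2(f)=\int\frac{1+x}{1-x}\,\mu(dx)$. We have
$$\int(1-x)^{-1}\mu(dx)=\sup_h\{2\langle f-\pi(f),h\rangle-\mathcal E_\gamma(h)\}.$$
So by (2), finiteness of $\sigma_\gamma^2(f)$ does not depend on $\gamma$. When it is finite, the sums of the absolute autocovariances are bounded on $K$, and therefore
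$$\sup_{\gamma\in K}\operatorname{Var}_\gamma\Big(\sum_lw_lf(X_l)\Big)\le C\sum_lw_l^2. \tag{3}$$

**Theorem 2.1** (Kipnis and Varadhan [15]). *For a stationary, ergodic, reversible chain and $f\in L^2(\pi)$ with finite asymptotic variance $\sigma^2$, the sums $n^{-1/2}\sum_{l=1}^n(f(X_l)-\pi(f))$ converge in distribution to $N(0,\sigma^2)$.*

## 3 Counter Examples

The first example shows that, without an assumption such as (1), the result of BRR does not extend from finitely many changes of kernel to summable changes.

**Example 3.1.** Let $\pi(s)=2^{-s-1}$ on $\{0,1,\dots\}$. For $s\ge1$ put $P_0(s,0)=16^{-s}$ and $P_0(0,s)=32^{-s}$, with the remaining mass on the diagonal. The kernels $P_\gamma(x,\cdot)=(1-\gamma)P_0(x,\cdot)+\gamma\pi$, $\gamma\in[0,1]$, are reversible and ergodic.

During $8^{s-1}\le n<8^s$, take $\Gamma_n=2^{-s}$ until the chain visits $s$, and $\Gamma_n=0$ from then on. Then $\sum_n|\Gamma_{n+1}-\Gamma_n|<\infty$. Until the visit, each step reaches $s$ with probability at least $2^{-2s-1}$. The chain then stays there until time $8^s$ with probability at least $1-2^{-s}$. So $\mathbf P[X_{8^s}=s]\to1$, and the algorithm is not ergodic.

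The second example satisfies all our assumptions. It uses the mechanism of [17], in which the parameter follows a parity and so creates a drift. We run this mechanism on many time scales at once. As with the lacunary series in Young's theory of integration [21], the drifts add up while the $2$-variation stays bounded.

**Example 3.2.** The state space consists of a point $o$ and disjoint finite sets $\mathcal X_s=\mathbb Z_{L_s}\times\{-1,1\}^{J_s}$, $s\ge1$, where $4$ divides $L_s$. Let $\pi(o)=1/2$, and let $\pi$ be uniform on $\mathcal X_s$ with total mass $2^{-s-1}$. The *door* of $\mathcal X_s$ is $\{(y,v):0\le y<L_s/4\}$.

Given integers $T_s$, put $q_s=2^{-s}/(4T_s)$. For $\gamma\in(-1,1)$, the kernel $P_\gamma$ makes the following moves, and otherwise holds.

- From $(y,v)\in\mathcal X_s$, for $1\le j\le J_s$ and $\sigma=\pm1$, it adds $\sigma2^j$ to $y$ and flips $v_j$ with probability $4^{-j}(1+\gamma\sigma v_j)/2$.
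- From a door state of $\mathcal X_s$ it moves to $o$ with probability $q_s$.
- From $o$ it moves to a door state $x\in\mathcal X_s$ with probability $2q_s\pi(x)$.

These kernels are irreducible, reversible and affine in $\gamma$. They hold with probability at least $1/2$, and $|\partial_\gamma\mathcal E_\gamma|\le\mathcal E_\gamma/(1-|\gamma|)$. So Assumptions 2.1–2.3 hold.

**Proposition 3.3.** *In Example 3.2, the integers $J_s,L_s,T_s$ and an adaptive algorithm started at $o$ can be chosen so that, surely,*
$$|\Gamma_n|\le\tfrac12,\qquad V_2(0,\infty)\le1,\qquad|\Gamma_m-\Gamma_n|^2\le\frac{m-n}{n}\quad(1\le n\le m),$$
*and yet $\limsup_n\|\mathcal L(X_n)-\pi\|_{TV}=1$.*

Proof: Put $\epsilon_s=8^{-s}/16$, $J_s=100\cdot32^s/\epsilon_s^2$, $N_0=0$ and $N_s=16^sT_s$. We choose $T_s$ and $L_s$ inductively. Take $T_s$ larger than $4^{J_s}$, than $N_{s-1}$, and than the mean $P_0$-hitting time of $o$ from each state of $\mathcal X_1\cup\dots\cup\mathcal X_{s-1}$. One more lower bound on $T_s$ is imposed below. We drop the index $s$ where possible.

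*The adaptation.* Let $\tau$ be the first time after $N_{s-1}$ at which the chain arrives in $\mathcal X_s$ from $o$. If $\tau>N_s-2T$, the parameter is zero throughout $(N_{s-1},N_s]$. Otherwise, let $\xi_j(l)$ be the sign $v_j$ at time $\tau+l$, provided that $0\le l<T$ and the chain has not yet left $\mathcal X_s$. Let $\xi_j(l)=0$ in all other cases. On $(N_{s-1},N_s]$ define
$$\Gamma_{\tau+l}=\frac{\epsilon}{\sqrt T}\sum_{j=1}^J2^jm_j(l),\qquad m_j(l)=4^{-j}\sum_{i=0}^{4^j-1}\xi_j(l-i).$$
This contribution vanishes unless $0\le l<2T$, and is at most $2\epsilon$ in modulus. Over any $h$ steps it changes by at most
$$\frac{2\epsilon}{\sqrt T}\sum_j\min(2^j,2^{-j}h)\le8\epsilon\sqrt{h/T}.$$
Hence its $2$-variation is at most $14\epsilon$. Since it vanishes from time $N_s=16^sT$ on, its change between times $n\le m$ is at most $8\epsilon4^s\sqrt{(m-n)/n}$. With $\Gamma_0=0$, summing over $s$ gives the three stated bounds.

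*Entering $\mathcal X_s$.* A step from $o$ enters $\mathcal X_s$ with probability $e_s=4^{-s}/(16T_s)$. Under $P_0$ the mean return time to $o$ is $2$, so by Wald's identity the mean entrance time from $o$ is at most $2/e_s$. At time $N_{s-1}$ the chain is in $\bigcup_{i\ge s}\mathcal X_i$ with probability at most $N_{s-1}\sum_{i\ge s}e_i\le4^{-s}$. Thus
$$\mathbf P[\tau>N_s-2T]\le4^{-s}+\frac{1+32\cdot4^s}{16^s-3}\to0.$$

*Staying in $\mathcal X_s$.* From time $\tau$, couple the chain with a version in which moves to $o$ are replaced by holding. In this version the signs $v(l)$ form a stationary irreducible Markov chain, because the flip probabilities do not depend on $\gamma$. They satisfy
$$\mathbf E[v_i(l)v_j(l+h)]=\mathbf 1(i=j)(1-2\cdot4^{-j})^h.$$
The displacement of $y$, counted in $\mathbb Z$, is a martingale with variance at most $J$ per step, plus a drift. The drift stops by time $\tau+2T$, and its total is
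$$D=\frac{\epsilon}{\sqrt T}\sum_{0\le l<2T}\Big(\sum_i2^im_i(l)\Big)\Big(\sum_j2^{-j}v_j(l)\Big).$$
For $4^J\le l<T$, the summands form a bounded stationary ergodic sequence with mean
$$\mu=\tfrac12\sum_{j=1}^J\big(1-(1-2\cdot4^{-j})^{4^j}\big)\ge0.4J.$$
At most $2\cdot4^J$ other summands are nonzero. So $D/\sqrt T\to\epsilon\mu$ in probability as $T\to\infty$ with $s$ fixed.

Let $L$ be the least multiple of $4$ exceeding $2\epsilon\mu\sqrt T$, and take $T$ so large that $\mathbf P[|D-L/2|\ge L/8]\le2^{-s}$. By Kolmogorov's inequality, the martingale exceeds $L/8$ in modulus within $N_s$ steps with probability at most
$$\frac{64JN_s}{L^2}\le\frac{100\cdot16^s}{\epsilon^2J}=2^{-s}.$$
Outside these two events, the modified chain avoids the door from time $\tau+2T$ to time $N_s$. The true chain exits by time $\tau+2T$ with probability at most $2Tq_s\le2^{-s}$. Hence $\mathbf P[X_{N_s}\in\mathcal X_s]\to1$, whereas $\pi(\mathcal X_s)\to0$. □

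## 4 Diminishing Variation Condition

A *product functional* on $(n,m]$ is a variable $U=\prod_{n<l\le m}g_l(X_l)$, where the $g_l$ are deterministic measurable complex functions with $|g_l|\le1$. Put $b_U(\gamma)=\mathbf E_\gamma U$. Such expectations include the characteristic functions of all additive functionals and the tail probabilities of all hitting times.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold, and let $1\le p<2$. Let $G\in\sigma(\bigcup_n\mathcal G_n)$ be an event of positive probability on which $\{\Gamma_n\}$ is relatively compact in $\mathcal Y$ and $V_p(n,2n)\to0$. The following hold under $\mathbf P^G=\mathbf P[\,\cdot\mid G]$.*

*(a) Containment holds and the algorithm is ergodic. For all $f\in L^2(\pi)$, $n^{-1}\sum_{l=1}^nf(X_l)\to\pi(f)$ in probability.*

*(b) For each $\lambda\in(1,\infty)$,*
$$\sup_U\big|\mathbf E^GU-\mathbf E^Gb_U(\Gamma_n)\big|\to0,$$
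*where the supremum is over all product functionals on intervals $(n,m]$ with $m\le\lambda n$.*

*(c) If $\Gamma_n\to\Gamma_\infty$ on $G$, and $f\in L^2(\pi)$ has finite asymptotic variance, then $n^{-1/2}\sum_{l=1}^n(f(X_l)-\pi(f))$ converges in distribution to $\sigma_{\Gamma_\infty}(f)Z$, with $Z$ standard normal and independent of $\Gamma_\infty$.*

*(d) If $V_p(0,\infty)<\infty$ on $G$, then (b) holds with $\lambda=\infty$, and the averages in (a) converge almost surely.*

When the conditions on the parameter hold almost surely, so that $\mathbf P^G=\mathbf P$, the conclusions are unconditional. By Proposition 3.3, the theorem is false for every $p\ge2$, even under Summable Variation.

Fix a compact convex $K\subset\mathcal Y$, a compact neighbourhood $K'\subset\mathcal Y$ of $K$, and constants $M,\eta$ for $K'$. In Sections 4.1–4.3, all constants depend only on $p,k,K,K',M,\eta$. Fix $\gamma_*\in K$, and write $P_*=P_{\gamma_*}$ and $\mathcal E=\mathcal E_{\gamma_*}$. Norms and Dirichlet forms of Hilbert-valued functions are obtained by summing over coordinates.

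### 4.1 A monotone lifting of the parameter

The restriction $p<2$ enters through the following lemma.

**Lemma 4.2.** *There are a separable real Hilbert space $\mathcal H_0$, a bounded set $\mathcal Z\subset\mathcal H_0$ and a bounded linear map $\mathsf T:\mathcal H_0\to\mathbb R^k$ with the following property. Every sequence $x_0=0,x_1,\dots$ in $\mathbb R^k$ of $p$-variation at most $1$ can be written $x_n=\mathsf Tz_n$, where $z_n\in\mathcal Z$ is a Borel function of $x_0,\dots,x_n$ and*
$$\langle z_{n+1}-z_n,z'\rangle\le0\qquad\text{for all }z'\in\mathcal Z. \tag{4}$$

Proof: We use the usual level-crossing approximations. For $j\ge0$ put $y^j_0=0$. Set $y^j_n=x_n$ if $|x_n-y^j_{n-1}|>2^{-j}$, and $y_n^j=y^j_{n-1}$ otherwise. Then $y^0\equiv0$ and $|x_n-y_n^j|\le2^{-j}$. The jumps of $y^j$ exceed $2^{-j}$ and are increments of $x$ over non-overlapping intervals. So $y^j$ has total variation at most $2^{j(p-1)}$.

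Let $\beta=(2-p)/4$. For $j\ge1$ put $z_n^j=2^{\beta j}(y_n^j-y_n^{j-1})$ and $\rho_j=3\cdot2^{(\beta-1)j}$. Then $|z^j_n|\le\rho_j$, and
$$\sum_{l\ge0}\sum_{j\ge1}\rho_j|z^j_{l+1}-z^j_l|\le6\sum_{j\ge1}4^{-\beta j}=:b^2<\infty.$$
Add the scalar coordinate
$$z_n^0=2b-b^{-1}\sum_{l<n}\sum_{j\ge1}\rho_j|z^j_{l+1}-z^j_l|\in[b,2b].$$
Take $\mathcal H_0=\mathbb R\oplus\ell^2(\mathbb N;\mathbb R^k)$, $\mathcal Z=\{z:b\le z^0\le2b,\ |z^j|\le\rho_j\}$ and $\mathsf Tz=\sum_{j\ge1}2^{-\beta j}z^j$. In (4), the coordinates $j\ge1$ contribute at most $\sum_j\rho_j|z^j_{n+1}-z_n^j|$. Coordinate $0$ contributes at most the negative of this. □

### 4.2 Estimates on one window

Call $[t,m]$ an *$\epsilon$-window* if $X_t$ has a $\pi$-density $u_t\in L^2(\pi)$ and, almost surely, $\Gamma_t,\dots,\Gamma_m\in K$ and $V_p(t,m)\le\epsilon$. The length of the window is arbitrary.

Choose $r>0$ so that the closed $r$-neighbourhood of $K$ lies in $K'$ and $\sum_{\alpha\ne0}(2Mr)^{|\alpha|}\le\eta/20$. Choose finitely many $\gamma_i\in K$, and a Lipschitz partition of unity $(\chi_i)$ on $K$ with $\chi_i(\gamma)=0$ for $|\gamma-\gamma_i|>r/4$.

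Let $Q_i=(I-P_{\gamma_i})^{1/2}$. By (1), $\partial^\alpha\mathcal E_{\gamma_i}(f)/\alpha!=\langle Q_if,S_{i,\alpha}Q_if\rangle$ for a self-adjoint operator $S_{i,\alpha}$ of norm at most $M^{|\alpha|}$. Taylor's theorem and (1) give
$$P_\gamma=I-Q_i\Big(I+\sum_{\alpha\ne0}(\gamma-\gamma_i)^\alpha S_{i,\alpha}\Big)Q_i,\qquad|\gamma-\gamma_i|\le r. \tag{5}$$

On an $\epsilon$-window, let $z_l$ be the lifting of $(\Gamma_l-\Gamma_t)/\epsilon$. In $\mathcal H=\mathbb R^k\oplus\mathcal H_0$ put
$$\zeta_{i,l}=\big((\Gamma_t-\gamma_i)/r,\ \sqrt\epsilon\,z_l\big).$$
Then $\Gamma_l-\gamma_i=\Lambda\zeta_{i,l}$, where $\Lambda(\xi,z)=r\xi+\sqrt\epsilon\,\mathsf Tz$. Also put $\Lambda^0(\xi,z)=r\xi$. We take $\epsilon\le\epsilon_0$, with $\epsilon_0\le\min(1,r/2)$ so small that $\|\Lambda\|\le2r$ and $\sqrt\epsilon\,|z|\le1/4$ on $\mathcal Z$.

Let $\mathbb F$ be the complexification of $\bigoplus_{j\ge0}\mathcal H^{\otimes j}$. For $|\zeta|\le1/2$ define $\Phi(\zeta)=(1,\zeta,\zeta^{\otimes2},\dots)\in\mathbb F$. This map is Lipschitz, and
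$$\langle\Phi(\zeta),\Phi(\zeta')\rangle=\frac1{1-\langle\zeta,\zeta'\rangle} \tag{6}$$
is the Drury–Arveson kernel [2]. For a linear functional $\ell$ on $\mathcal H$, let $a(\ell)$ apply $\ell$ to the first tensor factor, and vanish in degree zero. Then
$$\|a(\ell)\|\le\|\ell\|,\qquad a(\ell)\Phi(\zeta)=\ell(\zeta)\Phi(\zeta).$$
With $\Lambda_1,\dots,\Lambda_k$ the coordinates of $\Lambda$, write $a^\alpha=a(\Lambda_1)^{\alpha_1}\cdots a(\Lambda_k)^{\alpha_k}$.

In $\bigoplus_i\mathbb F$ define
$$\Psi_l=\big(\chi_i(\Gamma_t)\Phi(\zeta_{i,l})\big)_i,\qquad e=(\Phi(0))_i,$$
where components with $\chi_i(\Gamma_t)=0$ are zero. Then $|\Psi_l|\le2$ and $\langle\Psi_l,e\rangle=1$. When $X_l$ has a density $u_l$, put $\psi_l(x)=u_l(x)\mathbf E[\Psi_l\mid X_l=x]$. Pointwise,
$$|\psi_l|\le2u_l,\qquad u_l=\langle\psi_l,e\rangle. \tag{7}$$
Our energy is $\|\psi_l\|^2$.

**Proposition 4.3.** *On an $\epsilon$-window $[t,m]$ with $\epsilon\le\epsilon_0$, each $X_l$ has a density $u_l\in L^2(\pi)$, and the following hold.*

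*(i) For $t\le l<m$ and $f\in L^2(\pi)$,*
$$\|\psi_{l+1}\|^2\le\|\psi_l\|^2-c\,\mathcal E(\psi_l),\qquad|\langle u_{l+1}-u_l,f\rangle|^2\le C\,\mathcal E(\psi_l)\,\mathcal E(f).$$

*(ii) Let $\mathbf E^{\rm fr}$ refer to the process which starts from $(X_t,\Gamma_t)$ and keeps the parameter $\Gamma_t$. For every product functional $U$ on $(t,m]$,*
$$|\mathbf EU-\mathbf E^{\rm fr}U|\le C\sqrt\epsilon\,\|u_t\|.$$

*(iii) Let $W=\sum_j|B_j|^q$ be a finite sum, where $0<q\le2$ and $B_j=\sum_{t<l\le m}f_{j,l}(X_l)$ with real $f_{j,l}$. For $\delta>0$,*
$$\mathbf P[W>\delta]\le C\|u_t\|\Big(\delta^{-1}\sup_{\gamma\in K}\mathbf E_\gamma W\Big)^{1/2}.$$

Proof: *Step 1: dissipation.* On $\bigoplus_iL^2(\pi)\otimes\mathbb F$ define
$$\mathbf Q=\bigoplus_iQ_i\otimes I,\qquad\mathbf S=\bigoplus_i\sum_{\alpha\ne0}S_{i,\alpha}\otimes a^\alpha.$$
Define $\mathbf S^0$ in the same way from $\Lambda^0$. Both $\mathbf S$ and $\mathbf S^0$ have norm at most $s=\eta/20$. Telescoping each product $a^\alpha$ gives $\|\mathbf S-\mathbf S^0\|\le C\sqrt\epsilon$.

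For $\|\mathbf B\|\le s$, let $\mathcal P[\mathbf B]=I-\mathbf Q(I+\mathbf B)\mathbf Q$. Expanding the square and using $\|\mathbf Q\|^2\le2-\eta$,
$$\|\mathcal P[\mathbf B]\psi\|^2\le\|\psi\|^2-\big(2(1-s)-(2-\eta)(1+s)^2\big)\|\mathbf Q\psi\|^2\le\|\psi\|^2-\tfrac\eta2\|\mathbf Q\psi\|^2. \tag{8}$$
The same holds for the adjoint $\mathcal P[\mathbf B]^*=\mathcal P[\mathbf B^*]$.

*Step 2: the Markov step.* Let $U_l=\prod_{t<j\le l}g_j(X_j)$. Assuming $u_l\in L^2(\pi)$, put $\phi_l(x)=u_l(x)\mathbf E[U_l\Psi_l\mid X_l=x]$. We claim that for bounded $f$,
$$\mathbf E[U_l\Psi_lf(X_{l+1})]=\int(\mathcal P[\mathbf S]\phi_l)\,f\,d\pi. \tag{9}$$

Write (5) as $P_\gamma f=\sum_\alpha(\gamma-\gamma_i)^\alpha P_{i,\alpha}f$, with $P_{i,\alpha}$ self-adjoint. The function $\sum_\alpha r^{|\alpha|}|P_{i,\alpha}f|$ lies in $L^2(\pi)$. So, outside one null set of states, both sides are continuous in $\gamma$ and agree for all $|\gamma-\gamma_i|\le r$.

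We may therefore substitute $(X_l,\Gamma_l)$ on the event $\chi_i(\Gamma_t)>0$, and integrate term by term. Since $(\Gamma_l-\gamma_i)^\alpha\Phi(\zeta_{i,l})=a^\alpha\Phi(\zeta_{i,l})$, component $i$ of the left side of (9) is $\sum_\alpha\int(a^\alpha\phi_{l,i})\,P_{i,\alpha}f\,d\pi$. Self-adjointness gives (9).

Taking $U_l=1$ and pairing with $e$, we get $u_{l+1}=\langle\mathcal P[\mathbf S]\psi_l,e\rangle\in L^2(\pi)$. So all the densities exist, by induction. Moreover $|\langle u_{l+1}-u_l,f\rangle|\le2\|\mathbf Q\psi_l\|\,\|\mathbf Q(fe)\|$. With (2), this is the second bound in (i).

*Step 3: the adaptation step.* Take two independent copies of $(U_l,\Gamma_t,z_l,z_{l+1})$ from its conditional law given $X_{l+1}=x$, and mark one with primes. For $j\in\{l,l+1\}$,
$$\big|\mathbf E[U_l\Psi_j\mid X_{l+1}=x]\big|^2+\big|\mathbf E[\Psi_j\mid X_{l+1}=x]\big|^2=\mathbf E\big[(1+\operatorname{Re}U_l\overline{U_l'})\,\langle\Psi_j,\Psi_j'\rangle\big].$$
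The first factor on the right is nonnegative. By (4),
$$\langle z_{l+1},z'_{l+1}\rangle\le\langle z_l,z'_{l+1}\rangle\le\langle z_l,z'_l\rangle,$$
so (6) gives $\langle\Psi_{l+1},\Psi'_{l+1}\rangle\le\langle\Psi_l,\Psi_l'\rangle$. Multiply by $u_{l+1}(x)^2$ and integrate. By (9) and $|g_{l+1}|\le1$,
$$\|\phi_{l+1}\|^2+\|\psi_{l+1}\|^2\le\|\mathcal P[\mathbf S]\phi_l\|^2+\|\mathcal P[\mathbf S]\psi_l\|^2.$$
When all $g_j=1$, (8) and (2) now give the first bound in (i). In general, since $\phi_t=\psi_t$, summing over $l$ gives
$$\sum_{t\le l<m}\|\mathbf Q\phi_l\|^2\le C\|u_t\|^2. \tag{10}$$

*Step 4: duality.* For $\mathbf B\in\{\mathbf S^0,0\}$, define $h_m\equiv e$ and $h_l=\mathcal P[\mathbf B]^*(\bar g_{l+1}h_{l+1})$. The adjoint of $a(\Lambda^0_j)$ tensors with a vector of $\mathbb R^k\oplus\{0\}$. So the values of $h_l$ involve only tensors over that subspace.

The projection of $\Psi_l$ onto those tensors does not depend on $l$. Hence, by (9),
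$$\langle\phi_{l+1},h_{l+1}\rangle=\langle\mathcal P[\mathbf S]\phi_l,\bar g_{l+1}h_{l+1}\rangle=\langle\phi_l,h_l\rangle+\langle(\mathbf B-\mathbf S)\mathbf Q\phi_l,\mathbf Q(\bar g_{l+1}h_{l+1})\rangle. \tag{11}$$
By (8), $\sum_l\|\mathbf Q(\bar g_{l+1}h_{l+1})\|^2\le(2/\eta)(|e|^2-\|h_t\|^2)$. Also $\langle\phi_m,h_m\rangle=\mathbf EU$. Summing (11) and using (10),
$$|\mathbf EU-\langle\psi_t,h_t\rangle|\le C\|\mathbf B-\mathbf S\|\,\|u_t\|\,(|e|^2-\|h_t\|^2)^{1/2}. \tag{12}$$

First take $\mathbf B=\mathbf S^0$. The frozen process has the same $\psi_t$, and has $\Lambda\zeta_{i,l}=\Lambda^0\zeta_{i,l}$ throughout. For that process the last term of (11) vanishes. So $\langle\psi_t,h_t\rangle=\mathbf E^{\rm fr}U$, and (12) proves (ii).

Next take $\mathbf B=0$. Then $h_t=(\bar k_i\Phi(0))_i$, where $k_i(x)=\mathbf E_{\gamma_i}[U\mid X_t=x]$. As $|k_i|\le1$, both $1-\|k_i\|^2$ and $\|k_i-1\|^2$ are at most $2(1-\operatorname{Re}\mathbf E_{\gamma_i}U)$. Since $\langle\psi_t,e\rangle$ integrates to $1$, (12) gives
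$$|1-\mathbf EU|\le C\|u_t\|\Big(\sum_i(1-\operatorname{Re}\mathbf E_{\gamma_i}U)\Big)^{1/2}.$$
Apply this to $U=\exp(\mathrm i\sum_j\theta_jB_j)$, and average over independent symmetric stable variables $\theta_j$ with characteristic function $e^{-|x|^q/\delta}$. Jensen's inequality gives
$$1-\mathbf Ee^{-W/\delta}\le C\|u_t\|\Big(\sum_i\mathbf E_{\gamma_i}W/\delta\Big)^{1/2},$$
which implies (iii). □

Apply (ii) with $X_t\sim\pi$, $\Gamma_t=\gamma$, and $\Gamma_l=\gamma'$ for $l>t$. This shows that for every product functional,
$$|b_U(\gamma)-b_U(\gamma')|\le C|\gamma-\gamma'|^{1/2},\qquad\gamma,\gamma'\in K, \tag{13}$$
the bound being trivial when $|\gamma-\gamma'|>\epsilon_0$.

### 4.3 A bound for all times

Restarting the lifting on each interval $[t,2t]$ increases the energy slightly. The next result shows that dissipation absorbs these increases, although no spectral gap is assumed.

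**Proposition 4.4.** *There are $\epsilon_1\in(0,\epsilon_0]$ and $C$ with the following property. Suppose that $X_N$ has a density $u_N\in L^2(\pi)$, that $\Gamma_n\in K$ for $n\ge N\ge1$, and that $V_p(t,2t)\le\epsilon_1$ for $t=N,2N,4N,\dots$. Then*
$$\sup_{n\ge N}\|u_n\|\le C\|u_N\|.$$

Proof: Treat each $[t,2t]$ in turn as an $\epsilon_1$-window. Let $w_t$ and $v_t$ be the values of $\|\psi\|$ at its start and its end, so that $v_t\le w_t$. Put $\bar w_t=\max(w_N,w_{2N},\dots,w_t)$.

The vector $\Psi_l$ is a Lipschitz function of $(\Gamma_t,\sqrt{\epsilon_1}z_l)$. So the versions of $\Psi_{2t}$ from the two adjacent windows differ by at most $C\sqrt{\epsilon_1}$. By (7),
$$w_{2t}\le(1+C_1\sqrt{\epsilon_1})\,v_t. \tag{14}$$

For a constant $L\ge1$, let $R=(I+Lt(I-P_*))^{-1}$. This is a self-adjoint Markov operator, being a mixture of powers of $P_*$. By the spectral theorem,
$$\mathcal E(Rf)\le\frac{\|f\|^2}{Lt},\qquad\|f-Rf\|^2\le Lt\,\mathcal E(f).$$
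Let $t\le n<2t$. Test $u_n-u_N$ against $Rf$, and apply Proposition 4.3(i) and Cauchy–Schwarz on each window. This gives
$$\|R(u_n-u_N)\|\le\frac{C}{\sqrt{Lt}}\sum_{s=N,2N,\dots,t}\sqrt s\,w_s\le\frac{C_2\bar w_t}{\sqrt L}.$$
Fix $L$ with $2C_2/\sqrt L\le1/4$. Since $|R\psi_n|\le2Ru_n$ by (7),
$$v_t\le\|\psi_n\|\le2\|u_N\|+\bar w_t/4+\big(Lt\,\mathcal E(\psi_n)\big)^{1/2}.$$

By Proposition 4.3(i), we can choose $n$ with $ct\,\mathcal E(\psi_n)\le\bar w_t^2-v_t^2$. If $\bar w_t\ge8\|u_N\|$, it follows that either $v_t\le3\bar w_t/4$ or $\bar w_t^2-v_t^2\ge c\bar w_t^2/(16L)$. In both cases $v_t\le\theta\bar w_t$, where $\theta\in[3/4,1)$ does not depend on $\epsilon_1$.

Choose $\epsilon_1$ with $(1+C_1\sqrt{\epsilon_1})\theta\le1$. By (14), $w_{2t}\le\bar w_t$ if $\bar w_t\ge8\|u_N\|$, and $w_{2t}\le16\|u_N\|$ otherwise. As $w_N\le2\|u_N\|$, every $w_t$ is at most $16\|u_N\|$. Now apply (7). □

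### 4.4 Proof of Theorem 4.1

*Localisation.* Put $m(n)=2n$, or $m(n)=\infty$ in case (d). Fix $\delta>0$. By Egorov's theorem there are $G'\subseteq G$ with $\mathbf P[G\setminus G']\le\delta$, a compact convex $K$, and constants $c_n\downarrow0$, such that on $G'$ and for all $n$ beyond a deterministic time,
$$\Gamma_n\in K,\qquad V_p(n,m(n))\le c_n\le\epsilon_1. \tag{15}$$

For large $N$, choose $B\in\mathcal G_N$ with $\mathbf P[B\triangle G']\le\delta$. By Assumption 2.3 we can shrink $B$, keeping $\mathbf P[B\triangle G']\le3\delta$, so that given $B$ we have $\Gamma_N\in K$ and $X_N$ has a bounded density.

Condition on $B$. At the first update after time $N$ which would violate (15) for some $n\ge N$, keep the old parameter forever. From time $N$ on, this is an adaptive algorithm which satisfies (15) surely. It agrees with the original on $B\cap G'$, so its path law tends to the path law under $\mathbf P^G$ in total variation as $\delta\to0$.

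It therefore suffices to prove (a), (b), the first claim of (d), and (16) below, for this localised algorithm. For it, Proposition 4.4 gives $\sup_{n\ge N}\|u_n\|<\infty$.

*Part (a).* Let $\Delta_j(x)=\sup_{\gamma\in K}\|P_\gamma^j(x,\cdot)-\pi\|_{TV}$. By Dini's theorem $\Delta_j(x)\downarrow0$. Hence
$$\sup_{n\ge N}\mathbf E\Delta_j(X_n)\le C\|\Delta_j\|\to0,$$
which gives Containment.

We finish as in [18]. For fixed $j$, (15) and the uniform continuity of $\gamma\mapsto P_\gamma$ on $K$ give
$$\|\mathcal L(X_{n+j}\mid\mathcal G_n)-\pi\|_{TV}\le\Delta_j(X_n)+o(1),$$
with a deterministic $o(1)$ as $n\to\infty$. This proves ergodicity.

If $f$ is bounded and $\pi(f)=0$, it also gives $|\mathbf Ef(X_l)f(X_{n+j})|\le C\|\Delta_j\|+o(1)$ for all $l\le n$. So the averages of $f$ tend to zero in mean square. For $f\in L^2(\pi)$, truncate and use $\mathbf E|h(X_n)|\le C\|h\|$.

*Part (b), and the first claim of (d).* Fix $j$ and put $t=n-j$. Since $V_p$ is subadditive over adjacent intervals, (15) shows that the intervals $[t,m]$ with $m\le\lambda n$ are $\epsilon$-windows, with $\epsilon\to0$ as $n\to\infty$. By Proposition 4.3(ii), $\mathbf EU-\mathbf E^{\rm fr}U\to0$ uniformly in $U$.

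Given $\mathcal G_t$, the law of the frozen process at time $n$ is within $\Delta_j(X_t)$ of $\pi$. Thus $|\mathbf E^{\rm fr}U-\mathbf Eb_U(\Gamma_t)|\le C\|\Delta_j\|$. Replace $\Gamma_t$ by $\Gamma_n$ using (13), and let $n$ and then $j$ tend to infinity.

*Part (c).* Assume $\pi(f)=0$, and write $S_n=\sum_{l=1}^nf(X_l)$. Fix $\rho\in(0,1)$ and $a>0$, and cut $(N,\rho n]$ at the points $t=2^iN$. By (3) and Proposition 4.3(iii), the sum over the piece starting at $t$ exceeds $x$ in modulus with probability at most $C\sqrt t/x$.

Take $x=(a/7)\sqrt n\,(t/(\rho n))^{1/4}$. These thresholds sum to at most $a\sqrt n$, and the probabilities sum to at most $C\sqrt\rho/a$. So
$$\lim_{\rho\to0}\limsup_n\mathbf P\big[|S_{\lfloor\rho n\rfloor}|>2a\sqrt n\big]=0. \tag{16}$$

Now return to $\mathbf P^G$, and let $U_n=\exp(\mathrm i\theta(S_n-S_{\lfloor\rho n\rfloor})/\sqrt n)$. By (13) and Theorem 2.1, on $G$,
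$$b_{U_n}(\Gamma_{\lfloor\rho n\rfloor})\to\exp\big(-\theta^2(1-\rho)\sigma^2_{\Gamma_\infty}(f)/2\big).$$
Part (b), dominated convergence and (16) give (c).

*The strong law in (d).* We may take $f\ge0$. Fix $\rho>1$, and put $n_j=\lceil\rho^j\rceil$ and $h_j=P_*^{n_j}f$. We first show that, for the stationary chain with any parameter $\gamma$, almost surely
$$\sum_j\big(S_{n_j}/n_j-h_j(X_{n_j})\big)^2<\infty,\qquad h_j(X_{n_j})\to\pi(f). \tag{17}$$

Let $\omega_n(x)=\min\{n(1-x),1/(n(1-x))\}$, so that $\sum_j\omega_{n_j}$ is bounded. Let $\mu_\gamma$ and $\mu_*$ be the spectral measures of $f$ for $P_\gamma$ and $P_*$. Then
$$\mathbf E_\gamma\Big(\frac{S_n}n-P_\gamma^nf(X_n)\Big)^2=\int\Big(\frac1{n^2}\sum_{l,l'=1}^nx^{|l-l'|}-\frac{2x^n}n\sum_{l=1}^nx^{n-l}+x^{2n}\Big)d\mu_\gamma\le C\int\omega_n\,d\mu_\gamma.$$
Here we used $|1-x^l|\le l(1-x)$ and $1-|x|\ge\eta(1-x)/2$.

Next write $P_*^n-P_\gamma^n=(I-P_\gamma^n)P_*^n-P_\gamma^n(I-P_*^n)$. By (2) and the spectral theorem,
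$$\|(I-P_\gamma^n)P_*^nf\|^2\le Cn\,\mathcal E(P_*^nf)\le C\int\omega_n\,d\mu_*,$$
and for $\|h\|=1$,
$$\langle(I-P_*^n)f,P_\gamma^nh\rangle^2\le\mathcal E(P_\gamma^nh)\int\frac{(1-x^n)^2}{1-x}\,d\mu_*\le C\int\omega_n\,d\mu_*.$$
Hence $\sum_j\|h_j-P_\gamma^{n_j}f\|^2<\infty$.

Finally, as in Rota's ergodic theorem, reversibility makes $P_\gamma^nf(X_n)=\mathbf E_\gamma[f(X_0)\mid X_n,X_{n+1},\dots]$ a reverse martingale. It converges almost surely to its $L^2$ limit $\pi(f)$. This proves (17).

To transfer (17), fix $n$ and $a>0$, and put $B_j=(S_{n_j}-S_n)/n_j-h_j(X_{n_j})$. For $n_{j_0}>n$, the variable
$$F=\prod_{j=j_0}^{j_1}e^{-B_j^2}\,\mathbf 1\big(|h_j(X_{n_j})-\pi(f)|\le a\big)$$
is a Gaussian mixture of product functionals on $(n,n_{j_1}]$. As $j_1\to\infty$ and then $j_0\to\infty$, it tends to the indicator of the event
$$\Big\{\sum_jB_j^2<\infty,\ \ |h_j(X_{n_j})-\pi(f)|\le a\text{ for all large }j\Big\}.$$
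This event does not depend on $n$, and it has probability one for every stationary chain. By (b) with $\lambda=\infty$, it has $\mathbf P^G$-probability one.

Thus $S_{n_j}/n_j\to\pi(f)$ almost surely. Since $S_n$ is nondecreasing, letting $\rho\downarrow1$ completes the proof. □

## 5 Adaptive Metropolis Algorithms

### 5.1 Regularity of the kernels

Let $\pi$ have a Lebesgue density on $\mathbb R^d$, and take $\mathcal X=\{\pi>0\}$. Let $q_\Sigma$ be a centred Gaussian or Student $t_\nu$ density with positive definite scale matrix $\Sigma$. The following assumption is needed only in the Gaussian case.

**Assumption 5.1** (No Deep Valleys). *For each $\delta>0$ there is $C_\delta\ge1$ such that*
$$\pi(x)\wedge\pi(y)\le C_\delta\,e^{\delta|x-y|^2}\,\pi\big(\tfrac{x+y}2\big)\qquad\text{for all }x,y.$$

This holds whenever $\pi=ge^h$ with $g$ quasi-concave and $|h(x)-h(y)|\le C(1+|x-y|)$. It allows arbitrarily heavy tails.

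**Proposition 5.1.** *The random-walk Metropolis kernels with proposals $q_\Sigma$ satisfy Assumptions 2.1 and 2.2. This holds for every target density in the Student case, and under Assumption 5.1 in the Gaussian case.*

Proof: A Metropolis chain with a positive proposal density is ergodic from every point of $\mathcal X$ [20]. Continuity follows from that of $\Sigma\mapsto q_\Sigma$ in $L^1$.

Positivity is standard, see [5]. Dropping the rejection term,
$$\langle f,P_\Sigma f\rangle\ge\int_0^\infty\!\!\iint(f\mathbf 1_{\pi>s})(x)\,(f\mathbf 1_{\pi>s})(y)\,q_\Sigma(x-y)\,dx\,dy\,ds\ge0,$$
because $q_\Sigma$ has a nonnegative Fourier transform. So we may take $\eta=1$.

We have $\mathcal E_\Sigma(f)=\int q_\Sigma(z)D(z)\,dz$, where
$$D(z)=\tfrac12\int(f(x+z)-f(x))^2\,\big(\pi(x)\wedge\pi(x+z)\big)\,dx.$$
This expression is holomorphic in complex symmetric matrices $\Sigma'$ near $\Sigma$. By Cauchy's estimates it suffices to show that, locally uniformly in $\Sigma$,
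$$|\mathcal E_{\Sigma'}(f)|\le C\,\mathcal E_\Sigma(f). \tag{18}$$

Take $\Sigma'$ so close that $|z^\top(\Sigma'^{-1}-\Sigma^{-1})z|\le\frac12z^\top\Sigma^{-1}z$. In the Student case $|q_{\Sigma'}|\le Cq_\Sigma$, which gives (18).

In the Gaussian case $|q_{\Sigma'}(z)|\le Ce^{-z^\top\Sigma^{-1}z/4}$. Splitting each jump at its midpoint gives $D(2w)\le4C_\delta e^{4\delta|w|^2}D(w)$. So
$$|\mathcal E_{\Sigma'}(f)|\le C\int e^{-w^\top\Sigma^{-1}w+4\delta|w|^2}D(w)\,dw,$$
and (18) follows for small $\delta$. □

*Remark 5.1.* Bound (18) is preserved by polynomial changes of parameter. It is also preserved by taking mixtures with positive weights, which may themselves be parameters.

### 5.2 Robbins–Monro step sizes

We now verify the variation condition for running averages. The next three results concern any family satisfying Assumptions 2.1 and 2.2.

Fix $\kappa\in(1/2,1]$, $p\in(1/\kappa,2)$ and $0<\beta<\min(\kappa p-1,1-p/2)$. For a sequence $x=(x_n)_{n\ge1}$ put
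$$W(x)=\sum_{0\le j\le i}2^{\beta(i+j)}\sum_{[a,b]}|x_b-x_a|^p,$$
where the inner sum is over the dyadic intervals of length $2^j$ in $[2^i,2^{i+1}]$. The following is a standard chaining bound.

**Lemma 5.2.** *The $p$-variation of $x$ is at most $CW(x)^{1/p}$. Suppose that $x$ is random, is constant up to time $N$, and satisfies*
$$\mathbf E|x_m-x_n|^2\le C_0(m-n)\,n^{-2\kappa},\qquad n\le m\le2n. \tag{19}$$
*Then $\mathbf EW(x)\le C'N^{\beta+1-\kappa p}$.*

Proof: Each integer subinterval of $[2^i,2^{i+1}]$ is a union of non-overlapping dyadic intervals, at most two of each length. By Minkowski's inequality, the $p$-variation is at most $2\sum_{i,j}(\sum_{[a,b]}|x_b-x_a|^p)^{1/p}$. Hölder's inequality gives the first claim.

By (19), the $(i,j)$ term of $W$ has mean at most $C2^{i(\beta+1-\kappa p)}2^{-j(1-p/2-\beta)}$. It vanishes if $2^{i+1}\le N$. Summing gives the second claim. □

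**Corollary 5.3.** *Suppose that Assumption 2.3 holds, that $\{\Gamma_n\}$ is almost surely relatively compact in $\mathcal Y$, and that it satisfies (19) with $\kappa>1/2$. Then all conclusions of Theorem 4.1 hold under $\mathbf P$. For $\kappa=1/2$ the algorithm need not be ergodic.*

Proof: Combine Lemma 5.2, Theorem 4.1 and Proposition 3.3. □

Let $H:\mathcal X\to\mathbb R^k$, and define
$$A_n=A_{n-1}+n^{-\kappa}(H(X_n)-A_{n-1}).$$
As in Haario *et al.* [13], adaptation begins after an initial period of length $N$. That is, $\Gamma_n=A_n$ if $n\ge N$ and $A_n\in\mathcal Y$, and $\Gamma_n=\gamma_0$ otherwise. No projection or truncation is applied.

**Theorem 5.4.** *Suppose that the coordinates of $H$ are in $L^2(\pi)$ and have finite asymptotic variance, and that $\pi(H)\in\mathcal Y$. Let*
$$G_N=\{\Gamma_n\to\pi(H),\ V_p(0,\infty)<\infty\}.$$
*Then, from every starting point, $\mathbf P[G_N]\to1$ as $N\to\infty$.*

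Proof: Translate so that $\pi(H)=0$. Let $K\subset\mathcal Y$ be a closed ball about $0$, and fix $\epsilon\le\epsilon_0$ less than half its radius. For $n\ge N$,
$$A_n=A_N\prod_{N<j\le n}(1-j^{-\kappa})+\tilde A_n,\qquad\tilde A_n=\sum_{N<l\le n}w_{n,l}H(X_l),$$
where $w_{n,l}=l^{-\kappa}\prod_{l<j\le n}(1-j^{-\kappa})$. Put $\tilde A_n=0$ for $n<N$.

The weights are nondecreasing in $l$, since $(l+1)^\kappa-1\le l^\kappa$, and their sum is at most $1$. So $\sum_lw_{n,l}^2\le n^{-\kappa}$, and (3) gives $\mathbf E_\gamma|\tilde A_n|^2\le Cn^{-\kappa}$ on $K$. For $N\le n\le m$,
$$\tilde A_m-\tilde A_n=\sum_{n<l\le m}w_{m,l}H(X_l)-v\tilde A_n,\qquad0\le v\le\min(1,(m-n)n^{-\kappa}).$$
Hence $\tilde A$ satisfies (19) under each $\mathbf E_\gamma$, uniformly on $K$. By Lemma 5.2, $\sup_{\gamma\in K}\mathbf E_\gamma W(\tilde A)\to0$ as $N\to\infty$.

Up to time $N$ the chain has kernel $P_{\gamma_0}$. So $\mathcal L(X_N)\to\pi$ in total variation. Also $A_N\to0$ in probability: this follows from (3) for a stationary start, and then for any start by ergodicity, since $w_{N,l}\to0$ for fixed $l$. Thus there are events $B_N\in\mathcal G_N$, with $\mathbf P[B_N]\to1$, given which $|A_N|\le\epsilon/2$ and $X_N$ has density at most $3$.

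Condition on $B_N$, and freeze the parameter just before the $p$-variation of $(A_n)_{n\ge N}$ would exceed $\epsilon$. For this modified algorithm, every $[N,m]$ is an $\epsilon$-window. Compute $A$ and $\tilde A$ along its path.

Apply Proposition 4.3(iii), with $q=p$, to the coordinates of the increments in $W(\tilde A)$, and let $m\to\infty$. With probability tending to one as $N\to\infty$, the $p$-variation of $\tilde A$ is at most $\epsilon/2$. On that event the $p$-variation of $(A_n)_{n\ge N}$ is at most $\epsilon$. So freezing never occurs, the two algorithms agree, and $A_n$ converges.

Finally, Proposition 4.3(iii) with $q=2$ shows that $\tilde A_n\to0$ in probability as $n\to\infty$. The limit of $A_n$ is therefore $0$. □

**Example 5.5.** Take $H(x)=(x,xx^\top)$ and $\mathcal Y=\{(m,S):S-mm^\top\text{ is positive definite}\}$, which is open and convex. With $\Sigma=S-mm^\top$ and fixed $\theta\in(0,1)$, use the proposal
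$$(1-\theta)\,q_{(2.38)^2\Sigma/d}+\theta\,q_{(0.1)^2I_d/d}.$$
This is the stochastic approximation form of the Adaptive Metropolis algorithm in Example 5.8 of BRR.

**Corollary 5.6.** *In Example 5.5, use Student proposals, or Gaussian proposals under Assumption 5.1. Suppose that $\pi$ has finite fourth moments, and that the functions $x_i$ and $x_ix_j$ have finite asymptotic variance for one kernel of the family. Then $\mathbf P[G_N]\to1$, and all conclusions of Theorem 4.1 hold given $G_N$. The variance in the central limit theorem is that of the kernel built from the true covariance of $\pi$.*

Proof: Assumptions 2.1 and 2.2 follow as in Proposition 5.1 and Remark 5.1. The fixed component ensures that a proposal is eventually accepted, which gives Assumption 2.3. Apply Theorems 5.4 and 4.1. □

## 6 Adaptive Metropolis-within-Gibbs Algorithms

Let $P_\gamma=\sum_{i=1}^d\alpha_iP_{i,\gamma}$, with positive selection probabilities $\alpha_i$. Each $P_{i,\gamma}$ is either a Gibbs update of coordinate $i$, or a random-walk Metropolis update of that coordinate with scale $\sigma_i$. The proposals are Student, or Gaussian under Assumption 5.1. The parameter $\gamma$ consists of $\alpha_1,\dots,\alpha_{d-1}$ and the scales.

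**Theorem 6.1.** *Suppose that each $P_\gamma$ is ergodic from every point, and that Assumption 2.3 holds. Then Theorem 4.1 applies. In particular, its conclusions (a)–(c) hold if, almost surely, $\Gamma_n\to\Gamma_\infty\in\mathcal Y$ with*
$$|\Gamma_{n+1}-\Gamma_n|=O(n^{-\kappa}),\qquad|\Gamma_n-\Gamma_\infty|=O(n^{-a}),$$
*for constants $a>0$ and $\kappa$ with $a+\kappa>1$.*

Proof: Gibbs updates are orthogonal projections and do not depend on $\gamma$. For Metropolis updates, repeat the proof of Proposition 5.1 with $z$ restricted to the $i$th axis. This gives continuity, positivity and (18), and Remark 5.1 then gives Assumption 2.2. Finally,
$$V_p(n,2n)^p\le V_1(n,2n)\max_{n\le l,m\le2n}|\Gamma_l-\Gamma_m|^{p-1}=O\big(n^{1-\kappa-a(p-1)}\big),$$
which tends to zero for $p$ close to $2$. □

*Remark 6.1.* The counter example in [17] is a random scan Gibbs sampler whose selection probabilities converge. Theorem 6.1 gives a condition on the manner of convergence which excludes this failure for every target.

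## 7 Conclusions and Discussions

For regular families of reversible kernels, Diminishing Variation of order $p$ of a relatively compact parameter sequence guarantees ergodicity exactly when $p<2$. The case $p=1$ already extends the Summable Adaptive Condition of BRR, within this class, to algorithms which never stop adapting. Exponents near $2$ are what allow stochastic approximation with step sizes near $n^{-1/2}$.

The central limit theorems in [1, 3, 7, 16] rest on drift conditions or uniform ergodicity, and in return they do not need reversibility. Theorem 4.1(c) asks of the function only what Kipnis and Varadhan ask for a fixed chain. Likewise, the results on Adaptive Metropolis in [4, 19] need exponential or lighter tails and a condition on the contours of $\pi$. Corollary 5.6 needs neither, but its conclusion holds with probability tending to one as the initial period grows. We have not shown that this probability equals one.

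Assumption 2.2 is a real restriction. We have not verified it for adapted asymmetric proposals, where the acceptance probability need not be smooth in the parameter. Nor have we proved the strong law under Diminishing Variation alone.

A similar exponent occurs in Lions' problem on evolution equations with time-dependent symmetric forms. There, bounded variation gives maximal regularity [10], while Hölder continuity of order $1/2$ does not [11]. In that problem the forms vary deterministically, and a deterministic sequence of our kernels would preserve $\pi$ exactly. The difficulty here is the feedback from the chain to the parameter, which Lemma 4.2 and the kernel (6) control.
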